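\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{OldTheorem}{Theorem}
\renewcommand{\theOldTheorem}{\Alph{OldTheorem}}
\numberwithin{equation}{section}

\newcommand{\bbC}{\mathbb C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\MR}{\mathcal{MR}}
\newcommand{\bPhi}{\mathbf\Phi}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\re}{\operatorname{Re}}

\title{Lebesgue-type inequalities for sampling recovery with coherent dictionaries}
\author{Claude}
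\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Makurin, Malykhin, Ryutin and Temlyakov proved Lebesgue-type inequalities for the Weak Orthogonal Matching Pursuit (WOMP) applied to random samples, assuming that the dictionary is uniformly bounded and has a RIP-type property. For their main example, the oversampled Fourier dictionary, that theorem requires a number of points exponential in the sparsity. We extend the theorem to a wider class of systems, in which coefficient vectors are replaced by matrices and sparsity by rank. The algorithm is a matrix form of the WOMP with restarts. For diagonal matrices we get the original theorem, for the WOMP itself, with fewer points.

After weighting, the wider class covers every dictionary of exponentials on a grid, however coherent. As a result, $O(v\log^3M)$ suitably distributed random values suffice to recover all $v$-term exponential sums of length $M$, in polynomial time and with an error bounded by an absolute constant times the noise level. The frequencies may be off the grid, complex, and arbitrarily close to each other.
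\end{abstract}

\section{Introduction}\label{In}

This paper is about recovery of a nearly sparse signal from its values at random points. We first recall the main theorem of \cite{MMRT} and explain why it does not reach coherent dictionaries. We then introduce a weaker assumption and formulate our results.

Let $\mu$ be a probability measure on a set $\Omega$. For points $\xi^1,\dots,\xi^m\in\Omega$ put
$$
\mu_m:=\frac1m\sum_{j=1}^m\delta_{\xi^j},\qquad \mu_\xi:=\frac{\mu+\mu_m}2 .
$$
We write $\|\cdot\|_2$ and $\|\cdot\|_m$ for the norms of $L_2(\mu)$ and $L_2(\mu_m)$, and $\|\cdot\|_\infty$ for the supremum norm. For $y\in\bbC^m$ we also write $\|y\|_m^2:=\frac1m\sum_j|y_j|^2$. The set of combinations of at most $v$ elements of a dictionary $\cD$ is denoted by $\Sigma_v(\cD)$, and $\sigma_v(f,\cD)_Y$ is the distance from $f$ to this set in the norm of $Y$. Logarithms are natural. The letters $C,C_0,C_1$ denote absolute constants unless a dependence is shown.

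\medskip
{\bf Motivation. Coherent dictionaries.} A system $\Phi_N=\{\varphi_j\}_{j=1}^N$ belongs to the class $\mathcal R(s,R_1,R_2)$ of Riesz dictionaries if
\begin{equation}\label{riesz}
R_1\|a\|_{\ell_2}\le\Big\|\sum_ja_j\varphi_j\Big\|_2\le R_2\|a\|_{\ell_2}
\end{equation}
for all $a\in\bbC^N$ with at most $s$ nonzero entries.

\begin{OldTheorem}[{\cite[Theorem 1.1]{MMRT}}]\label{TA}
Let $\Phi_N\in\mathcal R(s,R_1,R_2)$, $\|\varphi_j\|_\infty\le1$, $K:=R_1^{-2}$. Draw
\begin{equation}\label{oldm}
m\ge C_0Ks\log N\,(\log(2Ks))^2(\log(2Ks)+\log\log N)
\end{equation}
points independently from $\mu$. There is $c=c(t,R_2/R_1)$ such that, with high probability, for all $v$ with $(1+c)v\le s$ and all continuous $f$, the approximant $G$ given by $cv$ steps of the WOMP in $L_2(\mu_m)$ with weakness parameter $t$ satisfies
\begin{gather*}
\|f-G\|_m\le C\sigma_v(f,\Phi_N)_{L_2(\mu_m)},\\
\|f-G\|_2\le C\sigma_v(f,\Phi_N)_\infty,\qquad
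\|f-G\|_2\le C\sigma_v(f,\Phi_N)_{L_2(\mu_\xi)}.
\end{gather*}
\end{OldTheorem}

For Riesz bases this goes back to \cite{DT}. The application behind \cite{MMRT} is channel estimation. There $\Omega=\{0,\dots,M-1\}$, and the dictionary is the oversampled Fourier system
$$
\cD_\rho:=\{e^{2\pi ijx/(\rho M)}:\ 0\le j<\rho M\},\qquad \rho=2,3,\dots .
$$
Theorem \ref{TA} says little about this system. Indeed, the function
$$
\big(1-e^{2\pi i(x-M/2)/(\rho M)}\big)^{s-1}
$$
is a combination of $s$ elements of $\cD_\rho$, with coefficients of $\ell_1$ norm $2^{s-1}$, and it is bounded by $2^{(s-1)/2}$ on $\Omega$. Hence
\begin{equation}\label{Kexp}
K\ge 2^{s-1}/s\qquad\text{for every measure }\mu .
\end{equation}
The dictionary $\cD_\rho$ is treated in \cite[Section 4]{MMRT} by a separate coherence argument. That argument uses $m\ge C_\rho v^2\log M$ points and applies to signals whose $v$ frequencies are drawn at random from the grid. Our goal is a version of Theorem \ref{TA} which covers $\cD_\rho$, for all signals, with $m$ nearly linear in $v$.

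\medskip
{\bf General setting. Matrix systems.} Fix a partition of $\{1,\dots,N\}$ into blocks, and let $\cA$ be the algebra of complex $N\times N$ matrices that are block diagonal with respect to it. The operator, Frobenius and nuclear norms of a matrix are denoted by $\|X\|$, $\|X\|_F$ and $\|X\|_*$. We often use the inequalities
$$
|\tr(XY)|\le\|X\|_*\|Y\|,\qquad \|X\|_*^2\le\rank X\cdot\|X\|_F^2 .
$$

A {\it matrix system} of size $N$ is a pair $\bPhi=(\Phi,Q)$. Here $\Phi:\Omega\to\cA$ is a measurable function with
\begin{equation}\label{bdd}
\|\Phi(x)\|\le1,\qquad x\in\Omega,
\end{equation}
and $Q$ is a linear map from $\cA$ to a finite-dimensional Hilbert space $\mathcal Z$. A matrix $X$ represents the function
$$
F_X(x):=\tr(X\Phi(x)).
$$
The equation $QX=0$ describes a linear structure that the matrix of a clean signal is known to have.

\begin{Definition}\label{D1}
A matrix system belongs to the class $\MR(s,R_1,R_2)$, $0<R_1\le R_2<\infty$, if for all $X\in\cA$ of rank at most $s$
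\begin{equation}\label{mriesz}
R_1\|X\|_F\le [X]\le R_2\|X\|_F,\quad\text{where}\quad [X]^2:=\|F_X\|_2^2+\|QX\|^2 .
\end{equation}
\end{Definition}

{\bf General setting. Sparse signals and noise.} Put
$$
\Sigma_v(\bPhi):=\{F_X:\ X\in\cA,\ \rank X\le v,\ QX=0\},
$$
and let $\sigma_v(f,\bPhi)_Y$ be the distance from $f$ to this set. If a dictionary $\cD$ is contained in $\Sigma_r(\bPhi)$, then $\sigma_{rv}(f,\bPhi)_Y\le\sigma_v(f,\cD)_Y$. Such a dictionary may be infinite and may have coherence one.

We call $\bPhi$ {\it scalar} if all blocks have size one and $Q=0$. In this case $\Phi=\operatorname{diag}(\varphi_1,\dots,\varphi_N)$ and $\Sigma_v(\bPhi)=\Sigma_v(\Phi_N)$. Condition (\ref{bdd}) means $\|\varphi_j\|_\infty\le1$, and (\ref{mriesz}) is (\ref{riesz}). Thus the scalar systems in $\MR(s,R_1,R_2)$ are exactly the dictionaries of Theorem \ref{TA}.

A noise vector $w\in\bbC^m$ will be measured either by $\|w\|_m$ or by
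$$
\|w\|_\Phi:=\Big\|\frac1m\sum_{j=1}^m\overline{w_j}\,\Phi(\xi^j)\Big\| .
$$
For a scalar system this is the largest correlation of $w$ with a dictionary element.

Our algorithm, the Matrix WOMP, is defined in Section \ref{algor}. It works in cycles of at most $cv$ greedy steps. After $l$ cycles it returns a function $G^l=F_{X^l}$ with $\rank X^l\le cv$, and the norm of its residual is denoted by $\varrho_l$. For a scalar system, $G^1$ is the result of $cv$ steps of the usual WOMP. Here is our main result.

\begin{Theorem}\label{T1}
Let $\bPhi\in\MR(s,R_1,R_2)$ have size $N$. Let $K:=\max(1,R_1^{-2})$, $t\in(0,1]$ and $\delta\in(0,1)$. There is an integer $c=c(t,R_2/R_1)$ with the following property. Draw
\begin{equation}\label{newm}
m\ge C_0Ks\big(\log(2Ks)\log(2N)+\log(1/\delta)\big)
\end{equation}
points independently from $\mu$. Then, with probability at least $1-\delta$, the statements below hold for all $v$ with $(1+c)v\le s$, all $l\ge1$, and all realizations of the Matrix WOMP with parameters $t,v,c$.

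{\rm(i)} If the data are the values of a bounded measurable function $f$, then with $\varepsilon_l:=4^{-l}\|f\|_m$ we have
\begin{align}
\|f-G^l\|_m&\le C\big(\sigma_v(f,\bPhi)_{L_2(\mu_m)}+\varepsilon_l\big),\label{L1}\\
\|f-G^l\|_2&\le C\big(\sigma_v(f,\bPhi)_\infty+\varepsilon_l\big),\label{L2}\\
\|f-G^l\|_2&\le C\big(\sigma_v(f,\bPhi)_{L_2(\mu_\xi)}+\varepsilon_l\big).\label{L3}
\end{align}

{\rm(ii)} The term $\varepsilon_l$ can be omitted if $\bPhi$ is scalar and $l=1$. For any system it can be omitted if $\varrho_l\ge\varrho_{l-1}/2$.

{\rm(iii)} If the data are $g(\xi^j)+w_j$ with any $g\in\Sigma_v(\bPhi)$ and $w\in\bbC^m$, then
\begin{equation}\label{L4}
\|g-G^l\|_2\le C\min\big\{\|w\|_m,\ (Ks)^{1/2}\|w\|_\Phi\big\}+C4^{-l}\|g\|_2 .
\end{equation}
\end{Theorem}

Let us comment on this statement. By (ii) it contains Theorem \ref{TA}, with (\ref{oldm}) replaced by (\ref{newm}). All cycles use the same data, so making $\varepsilon_l$ small costs no additional points.

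The essential gain is the wider class of systems. The saving in logarithms comes from a known method. Bounds of order $s\log^2s\log N$ were proved in \cite{HR} and \cite{BDJR} (see also \cite{ABG}). Burstein, Iosevich and Krause \cite{BIK} reached the order $s\log(2s)\log(2eN/s)$ for unitary matrices with entries of equal modulus, and we carry their entropic descent argument over to matrix-valued functions.

We now turn to coherent dictionaries. Let $\Omega=\{0,\dots,M-1\}^d$, $M\ge2$, and consider all exponentials with complex frequencies:
$$
\cE:=\{x\mapsto z_1^{x_1}\cdots z_d^{x_d}:\ z_1,\dots,z_d\in\bbC\setminus\{0\}\}.
$$
For $d=1$ this dictionary contains every $\cD_\rho$. We measure the error in the unweighted norm $\|h\|_\Omega^2:=M^{-d}\sum_{x\in\Omega}|h(x)|^2$, but we sample more often near the boundary. Put
\begin{equation}\label{density}
\begin{gathered}
\nu(x):=\prod_{i=1}^d\min(x_i+1,M-x_i),\qquad \Lambda:=\sum_{x\in\Omega}\frac1{\nu(x)},\\
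\mu(\{x\}):=\frac1{\Lambda\nu(x)},\qquad \omega(x):=\frac{\Lambda\nu(x)}{M^d}.
\end{gathered}
\end{equation}
Then $\|\omega^{1/2}h\|_2=\|h\|_\Omega$. In Section \ref{Co} we construct a matrix system adapted to $\cE$. Given data $y_j$, we run the Matrix WOMP for this system, with sparsity $2^dv$, on the numbers $\omega(\xi^j)^{1/2}y_j$. The output is $\hat h^l:=\omega^{-1/2}G^l$.

\begin{Theorem}\label{T2}
Let $L:=\log(eM)$. Draw
$$
m\ge C(d,t)\,vL^d\big(L\log(2vL)+\log(1/\delta)\big)
$$
points independently from the measure $\mu$ in (\ref{density}). With probability at least $1-\delta$ the following holds for all $l\ge1$. For every $h\in\Sigma_v(\cE)$ and $w\in\bbC^m$, the data $y_j=h(\xi^j)+w_j$ give
\begin{equation}\label{E1}
\|h-\hat h^l\|_\Omega\le C\Big(\frac1m\sum_{j=1}^m\omega(\xi^j)|w_j|^2\Big)^{1/2}+C4^{-l}\|h\|_\Omega .
\end{equation}
For every $f:\Omega\to\bbC$, the data $y_j=f(\xi^j)$ give
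\begin{equation}\label{E2}
\|f-\hat h^l\|_\Omega\le C\sigma_v(f,\cE)_\infty+C4^{-l}\|f\|_\Omega .
\end{equation}
\end{Theorem}

For $\cD_\rho$ and $v\le M$, Theorem \ref{T2} needs $O(v\log^3M)$ points. By (\ref{Kexp}), the number required by Theorem \ref{TA} is exponential in $v$, and no improvement of its logarithmic factors can change that. To our knowledge, Theorem \ref{T2} gives the first polynomial-time recovery from a nearly linear number of point values that is uniform over all signals, is stable with an absolute constant, and needs no separation of frequencies. Earlier work is described in Subsection \ref{known}. In Section \ref{Disc} we show that uniformly distributed points would not do, and we state what our results leave open.

\section{Definition of the greedy algorithm}\label{algor}

Let $T$ be a linear map from $\cA$ to a Hilbert space $\mathcal Y$, and let $\mathbf y\in\mathcal Y$. In the sampling problem with data $y\in\bbC^m$ we take
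\begin{equation}\label{Tdef}
\mathcal Y:=(\bbC^m,\|\cdot\|_m)\oplus\mathcal Z,\qquad
TX:=\big((F_X(\xi^j))_{j=1}^m,\ QX\big),\qquad \mathbf y:=(y,0).
\end{equation}

Let $\cO$ be the set of matrices in $\cA$ of rank one and norm one. Taking the singular value decomposition of each block, we can write every $Z\in\cA$ as
\begin{equation}\label{svd}
Z=\sum_i s_iB_i,\qquad B_i\in\cO,\qquad s_1\ge s_2\ge\dots\ge0,\qquad \sum_is_i=\|Z\|_* .
\end{equation}
The sum $Z_{[v]}$ of the first $v$ terms is a best approximation of rank at most $v$ to $Z$ in the Frobenius norm. For a subspace $U\subset\bbC^N$ put
$$
\cA(U):=\{X\in\cA:\ \ran X\subset U\}.
$$

{\bf Matrix WOMP.} The parameters are $t\in(0,1]$ and integers $v\ge1$, $c\ge2$. Set $X^0:=0$. Cycle number $l\ge1$ is as follows.

(1) Put $U_0:=\ran\,(X^{l-1})_{[v]}$ and $n:=cv-\dim U_0$. Perform steps (2) and (3) for $k=0,\dots,n$.

(2) Let $X_k$ minimize $\|\mathbf y-TX\|$ over $X\in\cA(U_k)$, and put $r_k:=\mathbf y-TX_k$.

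(3) If $k<n$, take any $B_{k+1}\in\cO$ with
$$
|\langle r_k,TB_{k+1}\rangle|\ge t\max_{B\in\cO}|\langle r_k,TB\rangle|
$$
and put $U_{k+1}:=U_k+\ran B_{k+1}$.

(4) Put $X^l:=X_n$.

\medskip
We write $G^l:=F_{X^l}$ and $\varrho_l:=\|\mathbf y-TX^l\|$ for $l\ge0$. Note that $\rank X_k\le\dim U_k\le cv$. Each $U_k$ is spanned by vectors supported in single blocks, so the orthogonal projection onto $U_k$ belongs to $\cA$.

Step (2) is a least squares problem with at most $cvN$ unknowns. Step (3) asks for an approximate leading pair of singular vectors of the matrix $T^*r_k$. Both take polynomial time. For a scalar system, step (3) picks one function $\varphi_j$, and step (2) projects the data onto the span of the functions picked so far. The first cycle is then the WOMP.

Greedy rank-one steps followed by refitting were studied in \cite{SGS} and \cite{AS}. Truncation between cycles is taken from \cite{NT} and \cite{LB}.

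\section{Performance of the algorithm for matrix Riesz systems}\label{O}

We begin with a deterministic statement. Its proof follows the usual argument for geometric convergence of greedy methods (compare \cite{AS}). The noise is measured in the manner of \cite{Z}.

\begin{Theorem}\label{T3}
Suppose that $A_1\|X\|_F\le\|TX\|\le A_2\|X\|_F$ for all $X\in\cA$ of rank at most $s$, where $A_1>0$. Put $\kappa:=A_2/A_1$ and assume that
\begin{equation}\label{cdef}
c\ge1+2\kappa^2t^{-2}\log(8\kappa),\qquad (1+c)v\le s .
\end{equation}
Let $\mathbf y=TX^\circ+e$, where $X^\circ\in\cA$ has rank at most $v$. Denote
$$
D_l:=\|T(X^\circ-X^l)\|,\qquad
\eta:=\sup\{|\langle e,TZ\rangle|:\ Z\in\cA,\ \rank Z\le s,\ \|TZ\|\le1\},
$$
so that $\eta\le\|e\|$. Then for $l\ge1$
\begin{equation}\label{Dl}
D_l\le\tfrac83\eta+4^{-l}\|TX^\circ\| .
\end{equation}
If $\varrho_l\ge\varrho_{l-1}/2$, then also $D_l\le8\|e\|$.
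\end{Theorem}

\begin{proof}
Consider cycle number $l$. Put
$$
\lambda_k:=\max_{B\in\cO}|\langle r_k,TB\rangle|,\qquad \Delta_k:=\|r_k\|^2-\|e\|^2 .
$$
Let $Z:=X^\circ-X_k$, and let $P$ be the orthogonal projection onto $U_k$. The matrix $PZ$ lies in $\cA(U_k)$, so $r_k$ is orthogonal to $T(PZ)$. The matrix $(I-P)Z=(I-P)X^\circ$ has rank at most $v$ and Frobenius norm at most $\|Z\|_F$. Applying (\ref{svd}) to it, we get
$$
|\langle r_k,TZ\rangle|\le\lambda_kv^{1/2}\|Z\|_F .
$$
Since $e=r_k-TZ$ and $\rank Z\le s$,
$$
\Delta_k=2\re\langle r_k,TZ\rangle-\|TZ\|^2
\le2\lambda_kv^{1/2}\|Z\|_F-A_1^2\|Z\|_F^2\le v\lambda_k^2/A_1^2 .
$$
All matrices $X_k+aB_{k+1}$, $a\in\bbC$, belong to $\cA(U_{k+1})$. Therefore
$$
\Delta_{k+1}\le\Delta_k-\frac{t^2\lambda_k^2}{A_2^2}\le\Big(1-\frac{t^2}{\kappa^2v}\Big)\Delta_k .
$$
The factor on the right is nonnegative, and $n\ge(c-1)v$. By (\ref{cdef}),
\begin{equation}\label{gamma}
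\Delta_n\le\gamma^2\Delta_0,\qquad\text{where}\quad
\gamma:=\Big(1-\frac{t^2}{\kappa^2v}\Big)^{n/2}\le\frac1{8\kappa}.
\end{equation}

Next we estimate the two sides of (\ref{gamma}). Let $X':=(X^{l-1})_{[v]}$ and $D':=\|T(X^\circ-X')\|$. The matrix $X'$ is at least as close to $X^{l-1}$ as $X^\circ$ is. Hence $\|X^\circ-X'\|_F\le2\|X^\circ-X^{l-1}\|_F$, and so $D'\le2\kappa D_{l-1}$. Since $X'\in\cA(U_0)$,
$$
\Delta_0\le\|e+T(X^\circ-X')\|^2-\|e\|^2\le D'^2+2\eta D' .
$$
Expanding the square in the same way gives $\Delta_n\ge D_l^2-2\eta D_l$. Thus
$$
(D_l-\eta)^2\le\eta^2+\gamma^2(D'^2+2\eta D')\le(\eta+\gamma D')^2 ,
$$
and we arrive at
\begin{equation}\label{rec}
D_l\le2\eta+\tfrac14D_{l-1}.
\end{equation}
Iteration of (\ref{rec}) proves (\ref{Dl}).

Finally, $|\varrho_j-D_j|\le\|e\|$ for all $j$, so (\ref{rec}) implies $\varrho_l\le\frac{13}4\|e\|+\frac14\varrho_{l-1}$. If $\varrho_{l-1}\le2\varrho_l$, then $\varrho_l\le\frac{13}2\|e\|$ and $D_l\le8\|e\|$.
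\end{proof}

For scalar systems we also use the following known result, which develops a theorem of Zhang \cite{Z}.

\begin{OldTheorem}[{\cite[Corollary I.1]{LT}; see also \cite[Theorem 3.1]{MMRT}}]\label{TB}
Let $\cD=\{g_i\}$ be a normalized system in a Hilbert space. Suppose that
$$
\Big\|\sum_{i\in I}a_ig_i\Big\|\le\kappa\Big\|\sum_{i\in I'}a_ig_i\Big\|
$$
for all coefficients and all $I\subset I'$ with $|I|\le v$, $|I'|\le s$. There is an integer $c^*=c^*(t,\kappa)$ such that, if $(1+c^*)v\le s$, then for every $f$ the residual after $c^*v$ steps of the WOMP with weakness parameter $t$ has norm at most $C\sigma_v(f,\cD)$.
\end{OldTheorem}

The system need not be complete here, since the component of $f$ orthogonal to its span adds the same amount to the squares of the residual norm and of $\sigma_v$.

\subsection{Sampling recovery under a discretization assumption}

\begin{Theorem}\label{T4}
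Let $\bPhi\in\MR(s,R_1,R_2)$. Suppose that the points $\xi^1,\dots,\xi^m$ are such that the map $T$ in (\ref{Tdef}) satisfies
\begin{equation}\label{ud}
\tfrac1{30}[X]\le\|TX\|\le30[X]\qquad\text{for all }X\in\cA,\ \rank X\le s .
\end{equation}
Then statements {\rm(i)--(iii)} of Theorem \ref{T1} hold with some $c=c(t,R_2/R_1)$.
\end{Theorem}

\begin{proof}
Theorem \ref{T3} applies with $A_1=R_1/30$, $A_2=30R_2$ and $\kappa=900R_2/R_1$. Let $c$ be the least integer which satisfies the first inequality in (\ref{cdef}) and is at least $c^*(t/\kappa,\kappa)$.

Take $g=F_{X^\circ}\in\Sigma_v(\bPhi)$ with $\rank X^\circ\le v$ and $QX^\circ=0$. Write the data as $g(\xi^j)+w_j$. Then $e=(w,0)$, $\|e\|=\|w\|_m$, and $\|TX^\circ\|=\|g\|_m\le30\|g\|_2$. Since $\rank(X^\circ-X^l)\le s$, we have
\begin{equation}\label{gG}
\|g-G^l\|_m\le D_l,\qquad \|g-G^l\|_2\le[X^\circ-X^l]\le30D_l .
\end{equation}

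We first prove (iii). If $\rank Z\le s$, then
$$
|\langle e,TZ\rangle|=\Big|\frac1m\sum_j\overline{w_j}\tr(Z\Phi(\xi^j))\Big|
\le\|Z\|_*\|w\|_\Phi\le30(Ks)^{1/2}\|w\|_\Phi\|TZ\| .
$$
So $\eta\le\min\{\|w\|_m,\,30(Ks)^{1/2}\|w\|_\Phi\}$, and (\ref{L4}) follows from (\ref{Dl}) and (\ref{gG}).

In (i) we have $\|e\|=\|f-g\|_m$ and $\|g\|_m\le\|f\|_m+\|e\|$. Hence (\ref{Dl}) gives
\begin{equation}\label{Df}
D_l\le3\|f-g\|_m+\varepsilon_l .
\end{equation}
Together with (\ref{gG}) this yields
\begin{gather*}
\|f-G^l\|_m\le4\|f-g\|_m+\varepsilon_l,\\
\|f-G^l\|_2\le\|f-g\|_2+90\|f-g\|_m+30\varepsilon_l .
\end{gather*}
Each of the norms $\|\cdot\|_2$ and $\|\cdot\|_m$ is at most $\|\cdot\|_\infty$ and at most $2^{1/2}\|\cdot\|_{L_2(\mu_\xi)}$. Taking the infimum over $g$, we obtain (\ref{L1})--(\ref{L3}).

For (ii) it is enough to replace (\ref{Df}) by $D_l\le C\|f-g\|_m$. If $\varrho_l\ge\varrho_{l-1}/2$, this is the last assertion of Theorem \ref{T3}. Now let $\bPhi$ be scalar and $l=1$. The sampled functions $\varphi_j$ satisfy the Riesz inequalities with constants $A_1,A_2$. So they satisfy the inequality assumed in Theorem \ref{TB}, which does not depend on normalization. Their norms lie in $[A_1,A_2]$, and hence the first cycle is a realization of the WOMP for the normalized system with parameter $t/\kappa$. The residual norms do not increase, so Theorem \ref{TB} gives $\varrho_1\le C\|f-g\|_m$. Therefore $D_1\le(C+1)\|f-g\|_m$.
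\end{proof}

The proof in \cite{MMRT} runs the WOMP on the normalized sampled system. That version is a realization of ours with parameter $t/\kappa$, so it is covered after a change of $c$.

\subsection{Random points. Proof of Theorem \ref{T1}}

Restricted isometry for low-rank matrices under random sampling from an orthonormal basis with small operator norms was proved by Liu \cite{Liu}. We need a statement which assumes no orthogonality. In its proof, the use of one correction budget for all amplitude levels, and the counting of corrections on a double sample, are due to \cite{BIK}. The potential is that of the matrix exponentiated gradient method \cite{TRW}.

\begin{Theorem}\label{T5}
Let a measurable function $\Phi:\Omega\to\bbC^{N\times N}$ satisfy (\ref{bdd}). Let $H\ge2$, $\delta\in(0,1)$, and draw
$$
m\ge C_1H\big(\log H\log(2N)+\log(1/\delta)\big)
$$
points independently from $\mu$. With probability at least $1-\delta$, all $X\in\bbC^{N\times N}$ satisfy
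\begin{equation}\label{disc}
\|F_X\|_2^2\le400\|F_X\|_m^2+\frac{\|X\|_*^2}H,\qquad
\|F_X\|_m^2\le400\|F_X\|_2^2+\frac{\|X\|_*^2}H .
\end{equation}
\end{Theorem}

\begin{proof}
By homogeneity we consider only $\|X\|_*=1$. Then $F:=F_X$ satisfies $|F|\le1$.

{\it Step 1. The potential.} For $Y\in\bbC^{N\times N}$ put
$$
\widetilde Y:=\begin{pmatrix}0&Y\\Y^*&0\end{pmatrix},\qquad \Psi(Y):=\log\tr e^{\widetilde Y}.
$$
Then $\Psi(0)=\log(2N)$ and $\Psi(Y)\ge\|Y\|$. The functional $Z\mapsto\tr(e^{\widetilde Y}\widetilde Z)/\tr e^{\widetilde Y}$ is real-valued and real-linear, so it equals $\re\tr(W(Y)Z)$ for some matrix $W(Y)$. We use the Golden--Thompson inequality $\tr e^{A+B}\le\tr(e^Ae^B)$ for Hermitian $A,B$, and the bound $e^u\le1+u+u^2$ for $|u|\le1$. They give
\begin{equation}\label{smooth}
\Psi(Y+Z)\le\Psi(Y)+\re\tr(W(Y)Z)+\|Z\|^2,\qquad\|Z\|\le1 .
\end{equation}

{\it Step 2. Corrections.} Fix points $x_1,\dots,x_{2m}\in\Omega$ and put $\alpha_k:=2^{-k}$. Start with $Y=0$ and go through stages $k=1,2,\dots$. At stage $k$, as long as there are an index $p$ and a fourth root of unity $\zeta$ with
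$$
\re\big[\zeta\,(F-F_{W(Y)})(x_p)\big]\ge2\alpha_k ,
$$
replace $Y$ by $Y+\alpha_k\zeta\Phi(x_p)$. By (\ref{smooth}), such a correction decreases $\Psi(Y)-\re\tr(XY)$ by at least $\alpha_k^2$. This quantity is nonnegative and starts at $\log(2N)$. So every stage ends, and the numbers $n_k$ of corrections satisfy
\begin{equation}\label{budget}
\sum_{k\ge1}n_k\alpha_k^2\le\log(2N).
\end{equation}

Let $Y_k$ be the matrix at the end of stage $k$. Then $|F-F_{W(Y_k)}|\le3\alpha_k$ at all $2m$ points. Put
\begin{equation}\label{Ik}
I_k:=\{p:\ |F_{W(Y_k)}(x_p)|\ge5\alpha_k\},\qquad u_p:=\sum_{k:\,p\in I_k}\alpha_k^2 .
\end{equation}
If $p\in I_k$, then $\alpha_k\le|F(x_p)|/2$. If $\alpha_k\le|F(x_p)|/8$, then $p\in I_k$. Hence
\begin{equation}\label{up}
|F(x_p)|^2/256\le u_p\le|F(x_p)|^2/3 .
\end{equation}

{\it Step 3. Counting.} A {\it record} of length $k$ is an array $\mathbf n=(n_{j,p,\zeta})$ of nonnegative integers indexed by $1\le j\le k$, $1\le p\le2m$ and the four values of $\zeta$. Let $|\mathbf n|$ be the sum of its $8mk$ entries. A record defines the matrix $\sum n_{j,p,\zeta}\alpha_j\zeta\Phi(x_p)$. Putting this matrix in place of $Y_k$ in (\ref{Ik}) defines a set $I(\mathbf n)$. For every $X$, the set $I_k$ equals $I(\mathbf n)$ for a record of length $k$ with $|\mathbf n|=n_1+\dots+n_k$.

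Let $\theta:=10^{-5}/H$. The numbers $\pi(\mathbf n):=2^{-k}(1-\theta)^{8mk}\theta^{|\mathbf n|}$ sum to one over all records of all lengths, and
\begin{equation}\label{code}
\log(1/\pi(\mathbf n))\le k(1+16m\theta)+|\mathbf n|\log(1/\theta).
\end{equation}

Form a random set $S$ by choosing one index from each pair $\{p,m+p\}$, $1\le p\le m$, uniformly and independently. Let $S'$ be its complement. For any fixed set $I$,
$$
\mathbb E\exp\Big(\frac{|I\cap S'|-2|I\cap S|}3\Big)\le1,
$$
because each pair contributes a factor $1$, $e^{-1/3}$, or $(e^{1/3}+e^{-2/3})/2<1$. By Markov's inequality and the union bound, with probability at least $1-\delta/2$ every record satisfies
$$
|I(\mathbf n)\cap S'|\le2|I(\mathbf n)\cap S|+3\log\frac4{\delta\pi(\mathbf n)},
$$
and also the same inequality with $S$ and $S'$ interchanged.

Apply this to the sets $I_k$, multiply by $\alpha_k^2$, and sum over $k$. We have $\sum\alpha_k^2=1/3$ and $\sum k\alpha_k^2=4/9$, and by (\ref{budget})
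$$
\sum_k\alpha_k^2(n_1+\dots+n_k)\le\tfrac43\log(2N).
$$
In view of (\ref{code}) we obtain $\sum_{p\in S'}u_p\le2\sum_{p\in S}u_p+m\beta$, where
$$
\beta:=22\theta+\frac{4\log(2N)\log(1/\theta)+\log(16/\delta)}m .
$$
By (\ref{up}), on the same event all $X$ with $\|X\|_*=1$ satisfy
\begin{equation}\label{two}
\frac1m\sum_{p\in S'}|F(x_p)|^2\le\frac{171}m\sum_{p\in S}|F(x_p)|^2+256\beta ,
\end{equation}
and the same with $S$ and $S'$ interchanged.

{\it Step 4. Passing to the measure $\mu$.} Let now $x_1,\dots,x_{2m}$ be independent with distribution $\mu$. The points indexed by $S$ and by $S'$ form two independent samples $\xi$ and $\xi'$ of size $m$. Call $\xi$ good if, given $\xi$, both versions of (\ref{two}) hold for all $X$ with conditional probability greater than $1/2$. By Markov's inequality, $\xi$ is good with probability at least $1-\delta$.

Fix a good $\xi$ and a matrix $X$. Let $q'$ be the mean of $|F|^2$ over $\xi'$. Its variance is at most $\|F\|_2^2/m$, so with probability at least $1/2$
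$$
\big|q'-\|F\|_2^2\big|\le\big(2\|F\|_2^2/m\big)^{1/2}\le\tfrac12\|F\|_2^2+\tfrac1m .
$$
Thus some $\xi'$ satisfies this inequality together with both versions of (\ref{two}). Since $1/m\le\beta$, we conclude that
$$
\|F\|_2^2\le342\|F\|_m^2+514\beta,\qquad \|F\|_m^2\le257\|F\|_2^2+427\beta .
$$
If $C_1$ is large enough, then $514\beta\le1/H$. This proves (\ref{disc}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Apply Theorem \ref{T5} with $H=2Ks$. If $X\in\cA$ has rank at most $s$, then $\|X\|_*^2\le s\|X\|_F^2\le Ks[X]^2$. Adding $\|QX\|^2$ to both sides of each inequality in (\ref{disc}) gives
$$
[X]^2\le400\|TX\|^2+\tfrac12[X]^2,\qquad \|TX\|^2\le400[X]^2+\tfrac12[X]^2 .
$$
So (\ref{ud}) holds with probability at least $1-\delta$, and Theorem \ref{T4} completes the proof.
\end{proof}

\section{Recovery with dictionaries of exponentials}\label{Co}

\subsection{Known results}\label{known}

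Tang, Bhaskar, Shah and Recht \cite{TBSR} recover a fixed $v$-term sum from a nearly linear number of random values. They assume that the frequencies are separated by a multiple of $1/M$ and that the coefficients have random phases. Chen and Chi \cite{CC} use the classical fact that the Hankel matrix of a $v$-term exponential sum has rank at most $v$. Their number of samples contains an incoherence parameter of the signal, which grows without bound as frequencies merge. The Hankel approach was shown in \cite{CQXY} to need no separation when the measurements are Gaussian functionals rather than point values.

For real frequencies in $[-F,F]$ and a continuous time interval, recovery without separation begins with \cite{CKPS}. The number of samples and the running time there are polynomial in $v$ and $\log F$. Sampling densities that grow like the inverse distance to the endpoints appear in \cite{CP} and \cite{AKM}, and (\ref{density}) is a discrete density of this kind. A discretization theorem with $O(v\log^7(Fv))$ points is given in \cite{CCSW}, where it is combined with a search over sets of frequencies.

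We use Hankel matrices as in \cite{CC}, and we enforce the Hankel structure by a quadratic penalty as in \cite{CWW}. The new point is the following. With the density (\ref{density}), weighted point evaluations satisfy the operator norm bound (\ref{bdd}), while (\ref{mriesz}) holds with $K$ only logarithmic in $M$. No condition on the signal is then needed.

\subsection{A matrix system for exponentials. Proof of Theorem \ref{T2}}

An ordinary Hankel matrix gives little weight to the values near the endpoints. To control the unweighted norm we use two weighted Hankel matrices, one for each endpoint.

\begin{Lemma}\label{Lem}
Let $\Omega=\{0,\dots,M-1\}^d$ and $\Gamma:=(2\pi)^{d/2}$. There are $N\le(M+1)^d$, a linear map $\cH:\bbC^\Omega\to\bbC^{N\times N}$, and matrices $J(x)$, $x\in\Omega$, such that

{\rm(a)} $\tr((\cH h)J(x))=h(x)$ for all $h$ and $x$;

{\rm(b)} the $J(x)$ have disjoint supports, $\|J(x)\|_F\le1$, and $\|J(x)\|\le\nu(x)^{-1/2}$;

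{\rm(c)} $\|\cH h\|_F\le\Gamma\|h\|_{\ell_2}$ for all $h$;

{\rm(d)} $\rank\cH h\le2^d$ for all $h\in\cE$.
\end{Lemma}

\begin{proof}
Let first $d=1$. Put $n:=\lfloor(M-1)/2\rfloor$, $N:=2(n+1)$ and $a_i:=(i+1)^{-1/4}$. Let $\cH h$ be the block diagonal matrix with the two blocks
$$
\big(a_ia_j\,h(i+j)\big)_{i,j=0}^n,\qquad \big(a_ia_j\,h(M-1-i-j)\big)_{i,j=0}^n .
$$
For $h(x)=z^x$ each block has rank one, which proves (d).

By convexity of the integrand, for every $k\ge0$
$$
\sum_{i+j=k}a_i^2a_j^2\le\sum_{p=1}^{k+1}\frac1{\sqrt{p(k+2-p)}}\le\int_0^{k+2}\frac{du}{\sqrt{u(k+2-u)}}=\pi .
$$
So the squared Frobenius norm of each block is at most $\pi\|h\|_{\ell_2}^2$. This proves (c).

Given $x\in\Omega$, put $k:=\nu(x)-1$. Then $k=x$ if $x\le n$, and $k=M-1-x$ otherwise. In both cases $0\le k\le n$. Put
$$
b_k:=\sum_{i+j=k}a_ia_j\ge(k+1)(k+1)^{-1/2}=\nu(x)^{1/2}.
$$
Let $J(x)$ have the entry $1/b_k$ at the positions $i+j=k$ of the first block if $x\le n$, and at those of the second block otherwise. All its other entries are zero. Then (a) holds by the choice of $b_k$. Different points use different antidiagonals. The matrix $J(x)$ has $\nu(x)$ nonzero entries, at most one in each row and column. Hence $\|J(x)\|=1/b_k$ and $\|J(x)\|_F=\nu(x)^{1/2}/b_k$, which proves (b).

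For $d>1$ take the $d$-th tensor power of $\cH$, and put $J(x):=J(x_1)\otimes\dots\otimes J(x_d)$. Trace, rank, and the operator and Frobenius norms are multiplicative under Kronecker products. The norm of a tensor product of operators between Hilbert spaces is also multiplicative. Every element of $\cE$ is a product of univariate exponentials, so (a)--(d) follow.
\end{proof}

\begin{Proposition}\label{P1}
Let $\cA=\bbC^{N\times N}$, let $\mu$ be as in (\ref{density}), and put
$$
(\cL X)(x):=\tr(XJ(x)),\qquad \Phi(x):=\nu(x)^{1/2}J(x),\qquad QX:=\Lambda^{-1/2}(X-\cH\cL X),
$$
where $QX$ is measured in the Frobenius norm. Then for every $s$ the system $\bPhi=(\Phi,Q)$ belongs to $\MR(s,R_1,R_2)$ with
$$
R_1=\big(\Lambda(1+\Gamma^2)\big)^{-1/2},\qquad R_2=\Lambda^{-1/2}(2+\Gamma).
$$
Moreover, $\omega^{1/2}h\in\Sigma_{2^dv}(\bPhi)$ for every $h\in\Sigma_v(\cE)$.
\end{Proposition}

\begin{proof}
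Property (b) gives (\ref{bdd}). By the Cauchy--Schwarz inequality it also gives $\|\cL X\|_{\ell_2}\le\|X\|_F$. Since $F_X=\nu^{1/2}\cL X$, we have
$$
\Lambda[X]^2=\|\cL X\|_{\ell_2}^2+\|X-\cH\cL X\|_F^2 .
$$
By (c), the right side is at most $(1+(1+\Gamma)^2)\|X\|_F^2\le(2+\Gamma)^2\|X\|_F^2$. In the other direction,
$$
\|X\|_F\le\Gamma\|\cL X\|_{\ell_2}+\|X-\cH\cL X\|_F\le\big(\Lambda(1+\Gamma^2)\big)^{1/2}[X].
$$
This proves (\ref{mriesz}).

For $h\in\Sigma_v(\cE)$ take $X:=(\Lambda/M^d)^{1/2}\cH h$. By (d) its rank is at most $2^dv$. By (a) we have $\cL\cH h=h$, so $QX=0$ and $F_X=\omega^{1/2}h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
We use the system of Proposition \ref{P1}. The ratio $R_2/R_1$ depends only on $d$, so $c$ depends only on $d$ and $t$. Put $s:=(1+c)2^dv$. Since $\Lambda\le(2L)^d$, we have
\begin{equation}\label{Ks}
Ks\le C(d,t)\,vL^d,\qquad \log(2N)\le C(d)L .
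\end{equation}
Thus the assumption on $m$ implies (\ref{newm}), and (\ref{ud}) holds with probability at least $1-\delta$. We work on this event.

Apply (\ref{L4}) to $g=\omega^{1/2}h$ and the noise vector $(\omega(\xi^j)^{1/2}w_j)_j$. Since $\|g-G^l\|_2=\|h-\hat h^l\|_\Omega$, this gives (\ref{E1}).

The constant function $1$ belongs to $\cE$. So the upper bound in (\ref{ud}) yields
\begin{equation}\label{wsum}
\frac1m\sum_{j=1}^m\omega(\xi^j)=\|\omega^{1/2}\|_m^2\le900\|\omega^{1/2}\|_2^2=900 .
\end{equation}
Given $f$, take any $h\in\Sigma_v(\cE)$ and put $w_j:=(f-h)(\xi^j)$. By (\ref{E1}) and (\ref{wsum}),
$$
\|f-\hat h^l\|_\Omega\le\|f-h\|_\infty+30C\|f-h\|_\infty+C4^{-l}\big(\|f\|_\Omega+\|f-h\|_\infty\big).
$$
Taking the infimum over $h$ proves (\ref{E2}).
\end{proof}

\subsection{Application to channel estimation}

In the model of \cite[Subsection 4.3]{MMRT}, the frequency response of a channel with $v$ paths is
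$$
h(x)=\sum_{k=1}^vc_ke^{-2\pi ix\tau_k},\qquad x=0,\dots,M-1,
$$
where $\tau_k\in[0,1]$ are the normalized delays. The receiver knows $h(\xi^j)+w_j$ at the pilot positions $\xi^j$.

\begin{Corollary}\label{Cor}
Let $d=1$, $t=1$, and draw the pilots as in Theorem \ref{T2}. With probability at least $1-\delta$ they have the following property. Let $h\ne0$ be any channel with $v$ paths. Let $w_1,\dots,w_m$ be independent $\mathcal N_{\bbC}(0,\sigma^2)$ variables, and put $\mathrm{SNR}:=\|h\|_\Omega^2/\sigma^2$. Then
$$
\mathbb E_w\frac{\|h-\hat h^l\|_\Omega^2}{\|h\|_\Omega^2}\le C\,\frac{vL^2}m\,\mathrm{SNR}^{-1}+C16^{-l}.
$$
\end{Corollary}

\begin{proof}
Fix pilots satisfying (\ref{ud}). For independent standard real Gaussian variables $\gamma_j$ and $N\times N$ matrices $B_j$ we have, by the bound for matrix Gaussian series in \cite{Tr},
$$
\mathbb P\Big(\Big\|\sum_j\gamma_jB_j\Big\|\ge u\Big)\le2N\exp\Big(-\frac{u^2}{2\sum_j\|B_j\|^2}\Big).
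$$
Hence $\mathbb E\|\sum_j\gamma_jB_j\|^2\le C\log(2N)\sum_j\|B_j\|^2$. Apply this to the real and imaginary parts of $w_j':=\omega(\xi^j)^{1/2}w_j$. By (\ref{bdd}) and (\ref{wsum}) we get $\mathbb E\|w'\|_\Phi^2\le C\sigma^2\log(2N)/m$. It remains to use (\ref{L4}) and (\ref{Ks}).
\end{proof}

Compared with the result of \cite{MMRT}, the number of pilots is nearly linear in $v$ instead of quadratic. One set of pilots serves all channels, and no distribution, separation or grid is assumed for the delays. On the other hand, the SNR needed for a given accuracy is larger by one factor $L$, and our pilots are not uniformly distributed.

\section{Discussion}\label{Disc}

{\bf Comment on the sampling measure.} The uniform distribution cannot replace (\ref{density}) in Theorem \ref{T2}, even for $\cD_\rho$ and even with another algorithm. The reason is the classical growth of Chebyshev polynomials outside an interval.

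\begin{Proposition}
Let $d=1$, $\rho\ge2$, $v\ge3$, $A\ge1$, and draw $m\le M/4$ points independently and uniformly from $\Omega$. Suppose that, with probability greater than $1/2$, some method using only the values at these points gives an error at most $A\sigma_v(f,\cD_\rho)_\infty$ in the norm $\|\cdot\|_\Omega$ for all $f$. Then
$$
v^2\le C(A)\,m\log^2(2m).
$$
\end{Proposition}

\begin{proof}
Put $a:=M/(4m)\ge1$. The interval $[0,a)$ contains at most $2a$ integers, so with probability at least $1/2$ it contains no sample point. Fix such a sample for which the method has the stated property.

Let $k:=\lfloor(v-1)/2\rfloor\ge v/4$, $b:=(M+a)/2$ and $\phi:=\pi/(\rho M)$. With the Chebyshev polynomial $T_{2k}$, define
$$
g(x):=T_{2k}\Big(\frac{\sin(\phi(b-x))}{\sin(\phi(b-a))}\Big).
$$
This is a polynomial of degree $k$ in $\cos(2\phi(b-x))$, so $g\in\Sigma_v(\cD_\rho)$. Also, $|g|\le1$ on $[a,M]$.

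We have $\phi b\le3\pi/8$, and $u\cot u\ge1/3$ on $(0,3\pi/8]$. So for $0\le x\le a/2$ the argument of $T_{2k}$ is at least
$$
\Big(\frac{b-x}{b-a}\Big)^{1/3}\ge\Big(\frac M{M-a}\Big)^{1/3}\ge1+\frac1{12m}.
$$
Since $T_{2k}(1+u)\ge\frac12(1+\sqrt{2u})^{2k}$, we get $g(x)\ge\frac12(1+(6m)^{-1/2})^{2k}$ at no fewer than $M/(8m)$ points of $\Omega$.

Let $f$ equal $g$ on $[0,a)$ and zero elsewhere. Then $\sigma_v(\pm f,\cD_\rho)_\infty\le1$, and the functions $f$ and $-f$ have the same data. Therefore
$$
A\ge\|f\|_\Omega\ge(32m)^{-1/2}\big(1+(6m)^{-1/2}\big)^{2k}.
$$
Taking logarithms completes the proof.
\end{proof}

{\bf Comment on what is not proved.} For non-scalar systems our conclusion differs from that of Theorem \ref{TA} in two ways. First, it concerns the Matrix WOMP with restarts. We make no claim about the WOMP that selects single elements of $\cD_\rho$.

Second, the approximant comes from a matrix of rank $O(v)$, but it need not be a short exponential sum. So we recover the signal and not its frequencies, which cannot be recovered stably when they merge. A near-best $v$-term approximation of $\hat h^l$ from $\cE$ uses no further data and obeys the same bounds with larger constants. We do not give an efficient way to compute it.

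\end{document}
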